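# The optimal rate of fully-distributed Nash equilibrium seeking without Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal-point algorithm solves strongly monotone problems at a linear rate, with no Lipschitz condition. Its fully-distributed counterpart for games is proved to converge linearly under such a condition. We show that this gap cannot be closed. We consider all algorithms in which the agents know their own costs in closed form, compute without limit, and exchange messages of length subexponential in the dimension. Over the games with a given modulus of continuity, a dimension-free linear rate is possible if and only if the modulus is Lipschitz. For a $\mu$-strongly monotone game mapping with Hölder exponent $\nu\in[0,1)$ and constant $H$, on any network of diameter $D$, reaching distance $\varepsilon$ from the equilibrium takes
$$\Theta\Big(D\,\big(H/(\mu\varepsilon^{1-\nu})\big)^{2/(1+\nu)}\Big)$$
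communication rounds. Extragradient play attains this bound, so neither best responses nor any other local computation improves the worst case. For $\nu=0$, the dependence on the accuracy is $\varepsilon^{-2}$, against $\varepsilon^{-1}$ for distributed convex optimization and monotone operator splitting.

## I. Introduction

In Nash equilibrium (NE) seeking under partial-decision information, each agent has a formula for its own cost and learns everything else from its neighbors. Messages are usually more expensive than arithmetic. It is therefore natural to replace gradient steps with more elaborate local computations, in the hope of communicating less. We determine how much this can achieve for games that are not Lipschitz, which is where proximal methods should have their largest advantage.

*Literature review:* Most fixed-step schemes combine gradient and consensus steps, and assume a Lipschitz game mapping [1], [2]. Bianchi, Belgioioso and Grammatico introduced a single-layer proximal best response [3], and later extended it to coupling constraints [4]. Their abstract result on the proximal-point algorithm (PPA) [3, Th. 1] needs no Lipschitz constant, whereas their distributed result [3, Th. 2] does. The condition has since been relaxed under additional structure: a restricted monotonicity property [5], or Lipschitz dependence on the rivals' actions only [6]. Double-layer proximal methods avoid it, but delegate a subgame to an inner loop [7].

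There are good reasons to expect more. Nonsmooth convex minimization requires order $\varepsilon^{-2}$ subgradients [8], yet order $\varepsilon^{-1}$ communication rounds suffice when the objective is a sum of private Lipschitz convex functions [9], [10]. Splitting methods give a similar gain for sums of monotone operators [11], [12]. Oracle lower bounds therefore do not settle the question for games.

The known communication lower bounds for games address other settings. Those in [13] rest on channel capacity and the size of the action set, and those in [14] concern finite games without monotonicity. Luo, Rodomanov and Stich [15] treat Lipschitz saddle problems for gradient-span methods. They list non-zero-sum games and information-theoretic bounds for randomized methods as open directions.

*Contribution:* We prove lower bounds that place no restriction on the form of the updates.

- On every connected network, and for every non-Lipschitz modulus of continuity, we bound the error of every randomized algorithm from below. Only two agents need to interact (§IV, Theorem 1).
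- We prove the same bound without constraints and with a global modulus, for two groups of scalar agents that pool their data (§IV, Theorem 2).
- We deduce that the Lipschitz modulus is necessary for a dimension-free linear rate. We also find the optimal rate for each Hölder class, and separate games quadratically from monotone splitting (§V).

We borrow the pointer-chasing argument of Nisan and Wigderson [16], which was used on networks in [17]. Chains of dependent coordinates [8], [9], thresholded random directions [18], and embeddings of communication problems in continuous maps [19] are also established tools. The new ingredients are the two games of §IV. Their nonlinear part stays bounded by a constant while the equilibrium moves arbitrarily far away, and neither side's cost depends on the other side's data.

*Basic notation:* $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms, $t_+=\max\{t,0\}$, and $\mathbf 1$ is the all-ones vector.

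*Operator-theoretic notation:* $\mathrm P_S$ and $\mathrm N_S$ are the projection onto, and the normal cone of, a closed convex set $S$. The resolvent of $\mathcal A$ is $\mathrm J_{\mathcal A}=(\mathrm{Id}+\mathcal A)^{-1}$. Other terminology follows [20].

## II. Mathematical background

Each agent $i\in\mathcal I=\{1,\dots,N\}$, $N\ge2$, selects $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$. Let $\Omega=\prod_i\Omega_i\subseteq\mathbb R^n$, and let $F(x)=\operatorname{col}((\nabla_{x_i}J_i(x))_{i\in\mathcal I})$ be the game mapping.

**Definition 1.** A point $x^*\in\Omega$ is a NE if, for every $i$, $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$ over $\Omega_i$. □

**Standing Assumption 1 (Convexity).** The sets $\Omega_i$ are nonempty, closed and convex. Each $J_i$ is continuous, and is convex and $C^1$ in $x_i$. □

**Standing Assumption 2 (Monotonicity).** $F$ is continuous and $\mu$-strongly monotone on $\mathbb R^n$, with $\mu>0$. □

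The NE then exists, is unique, and satisfies $\langle F(x^*),w-x^*\rangle\ge0$ for all $w\in\Omega$ [21, Prop. 1.4.2, Th. 2.3.3]. Consequently,
$$\|w-x^*\|\le\|F(w)\|/\mu\qquad\forall w\in\Omega.\tag{1}$$

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing. We call it *Lipschitz* if $\sup_t\omega(t)/t<\infty$. Every modulus is continuous and satisfies
$$\omega(h)\min\{t/h,1\}\le\omega(t)\le\omega(h)(1+t/h)\qquad\forall t,h>0.\tag{2}$$

**Standing Assumption 3 (Regularity).** For given $R>0$, $r\in(0,\infty]$ and modulus $\omega$, we have $\|x^*\|\le R$ and
$$\|F(x)-F(y)\|\le2\mu\|x-y\|+\omega(\|x-y\|)\tag{3}$$
for all distinct $x,y$ within distance $r$ of $\Omega$. □

The linear term in (3) leaves room for strong monotonicity on unbounded sets. The margin $r$ allows rounded messages. The Hölder classes are $\omega(t)=Ht^\nu$, and $\nu=0$ is the usual bounded-gradient model of nonsmooth problems.

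Our results are expressed through the *condition number at accuracy* $\varepsilon$. This is the unique $\kappa(\varepsilon)>0$ such that
$$\omega\big(\varepsilon/\sqrt{\kappa(\varepsilon)}\big)=\mu\varepsilon\sqrt{\kappa(\varepsilon)}.\tag{4}$$
Equivalently, $\kappa(\varepsilon)=\omega(\delta)/(\mu\delta)$, where $\delta\,\omega(\delta)=\mu\varepsilon^2$. Hence $\kappa(\varepsilon)$ increases to $\sup_t\omega(t)/(\mu t)$ as $\varepsilon\downarrow0$. For $\omega(t)=Ht^\nu$,
$$\kappa(\varepsilon)=\big(H/(\mu\varepsilon^{1-\nu})\big)^{2/(1+\nu)}.\tag{5}$$

## III. Distributed Nash equilibrium seeking

**Standing Assumption 4 (Network).** The agents are the nodes of a connected undirected graph $\mathcal G$. □

**Definition 2.** In a *$b$-bit algorithm*, agent $i$ knows $(J_i,\Omega_i)$, the graph, the dimensions, the parameters $\mu,\omega,R,r$, and a shared random seed. In each round it sends a string of $b$ bits to each neighbor. After $k$ rounds it outputs $x_i^k$. Messages and outputs are arbitrary functions of the agent's knowledge and of the messages it has received. □

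This covers finite-precision implementations of gradient play and of the scheme in [3]. It also allows an agent to solve global problems involving $J_i$, or to transmit derivatives of any fixed order, since $b$ may be any polynomial in $n$ or larger.

Our benchmark is the extragradient method with restarts.

> **Algorithm 1: Extragradient play with relayed actions**
>
> Initialization: $x_i=\mathrm P_{\Omega_i}(0)$ for all $i$, and target accuracy $\varepsilon<R$.
>
> For $j=\lceil\log_2(R/\varepsilon)\rceil-1,\dots,0$, set $\alpha=\big(672\,\mu\max\{1,\kappa(2^j\varepsilon)\}\big)^{-1}$ and repeat $\lceil9/(\alpha\mu)\rceil$ times:
>
> 1. Relay a rounding $\tilde x$ of $x$ to all agents. Set $y_i=\mathrm P_{\Omega_i}(x_i-\alpha\nabla_{x_i}J_i(\tilde x))$.
> 2. Relay a rounding $\tilde y$ of $y$ to all agents. Set $x_i\leftarrow\mathrm P_{\Omega_i}(x_i-\alpha\nabla_{x_i}J_i(\tilde y))$.
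>
> Rounding errors have norm at most $\min\{r,\alpha\mu2^j\varepsilon\}$.

**Proposition 1.** Let $D$ be the diameter of $\mathcal G$. Algorithm 1 returns a point within distance $\varepsilon$ of $x^*$ after
$$O\Big(D\sum_{0\le j<\log_2(R/\varepsilon)}\big(1+\kappa(2^j\varepsilon)\big)\Big)$$
rounds. With the other parameters fixed, its messages have $O(n\log n)$ bits. □

This is essentially the known analysis of extragradient methods for Hölder operators [22], [23]. We include a proof to account for general moduli and rounding.

## IV. Complexity analysis

We first construct games with monotonicity constant $1/K$ whose equilibria have norm of order $\sqrt K$ and take order $K$ exchanges to approximate. A standard chain with these properties has a game mapping of size $H\approx\sqrt K$ on the relevant region. This only gives $K\approx H/(\mu\varepsilon)$. We achieve $H=O(1)$, which gives $K\approx(H/(\mu\varepsilon))^2$.

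### A. The hidden path

Take the complete $M$-ary tree of depth $L$ with root $o$. Let $V_1$ be its nodes of odd depth, $V_2$ its non-root nodes of even depth, and $V=V_1\cup V_2$. Write $a^-$ for the parent of $a$ and $\operatorname{ch}(a)$ for its children. For $v\in\mathbb R^V$, the symbol $v_o$ always means $1$.

A *pointer map* $\pi$ selects one child $\pi(a)$ of each non-leaf node $a$. Let $\pi_i$ be the part of $\pi$ that points into $V_i$. The *hidden path* is $a_0=o$, $a_j=\pi(a_{j-1})$. Define
$$T_i=\{a\in V_i:\ c=\pi(c^-)\text{ for every }c\in V_i\text{ on the path from }o\text{ to }a\},$$
where the path includes $a$, and let $T=T_1\cup T_2$. The set $T_i$ depends only on $\pi_i$. The definition gives two facts:

- **(T1)** The only child of $a$ that can lie in $T$ is $\pi(a)$. The grandparent of a node of $T$, when it exists, lies in $T\cup\{o\}$.
- **(T2)** A node $a\in V$ is on the hidden path if and only if $a\in T$ and $a^-\in T\cup\{o\}$.

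**Lemma 1.** Let $\mathcal I_1,\mathcal I_2$ be disjoint groups of agents at distance $D$ in $\mathcal G$. Let $\ell=\lceil k/D\rceil+2\le L$ and $M=(32\ell^3N^3b)^2$, and draw $\pi$ uniformly. Suppose that the data of $\mathcal I_i$ depend only on $\pi_i$, and that the data of the other agents are fixed. Then, for any $b$-bit algorithm, any function of the outputs of $\mathcal I_1$ after $k$ rounds equals $a_\ell$ with probability less than $1/2$. □

We embed the tree in a dimension logarithmic in its size. Fix an integer $K\ge1$, let $L\ge3$, and take
$$0<\tau\le(312K^2L)^{-1},\qquad\eta=\tau^3/(1000L),\qquad d\ge4\eta^{-2}\ln|V|.\tag{6}$$
There are unit vectors $(u_a)_{a\in V}$ in $\mathbb R^d\times\mathbb R^d$, with $u_a$ in the $i$-th factor for $a\in V_i$, whose pairwise inner products are at most $\eta$ in absolute value. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. We fix such vectors, independently of $\pi$.

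Let $Uv=\sum_av_au_a$. Call $v$ *sparse* if it has at most $\tau/\eta=1000L/\tau^2$ nonzero entries. Then
$$|\langle Uv,Uv'\rangle-\langle v,v'\rangle|\le\eta\|v\|_1\|v'\|_1,\tag{7}$$
and the right side is at most $\tau\|v\|\|v'\|$ when $v,v'$ are sparse.

In both games the equilibrium will be close to
$$w=U\bar v,\qquad\bar v_{a_j}=\rho^j\ \ (1\le j\le L),\qquad\bar v_a=0\text{ off the hidden path},\tag{8}$$
for a suitable $\rho\in(0,1)$.

### B. Derivation of a two-agent game

Let $\rho\in(0,1)$ solve $\rho^{-1}-\rho=2/K$. For each $a\in T_i$, take the indicator vector of the nodes of $V_i$ on the path from $o$ to $a$. Let $\mathcal X_i$ be the convex hull of these vectors and $0$. The action set of agent $i\in\{1,2\}$ is $\Omega_i=U\mathcal X_i$, viewed in the $i$-th factor.

Write $m_a=(\langle u_a,x\rangle-\tau)_+$ for $a\in V$. The costs are
$$\begin{aligned}J_i(x)={}&\sum_{a\in T_i}\langle u_a,x\rangle\Big(\sum_{c\in\operatorname{ch}(a)}m_c-m_{a^-}\Big)+\frac\rho2\sum_{a\in T_i\text{ leaf}}m_a^2+\frac1K\|x_i\|^2\\&+18K\Big(\|x_i\|^2-\sum_{a\in T_i}m_a^2\Big)+\frac{\Lambda_1}2\sum_{a\in V_i\setminus T_i}m_a^2+\frac{\Lambda_2}2\big(\|x_i\|-2\sqrt L\big)_+^2.\end{aligned}\tag{9}$$
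Thus $(J_i,\Omega_i)$ depends only on $\pi_i$. On $\Omega$, the first sum couples the agents only along the hidden path, where its coefficients telescope. This keeps the game mapping bounded. The second line ensures global monotonicity and contributes almost nothing to $F$ near $\Omega$.

**Lemma 2.** There are $\Lambda_1,\Lambda_2$, independent of $\pi$, such that the game (9) has the following properties.

1. $F$ is continuous and $\frac1K$-strongly monotone on $\mathbb R^{2d}$.
2. Between two points within distance $\tau/2$ of $\Omega$ and at distance $t$ from each other, $F-\frac2K\mathrm{Id}$ varies by at most $16\min\{t,1\}+108K\min\{t,2\sqrt{\tau L}\}$.
3. $\|x^*-w\|\le113K^2\sqrt{\tau L}$. □

### C. Derivation of an unconstrained game

The previous game uses private constraints to keep the agents in a region where $F$ is bounded. Without constraints, the dependence on $\pi$ must be switched off away from a public set, and monotonicity must survive the transition.

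Consider the polytope of flows
$$\mathcal X=\Big\{m\in\mathbb R^V:\ m\ge0,\ \sum_{c\in\operatorname{ch}(a)}m_c\le m_a\ \ \forall a\in V\cup\{o\}\Big\}.$$
Let $\hat m_a=\max_{c\in\operatorname{ch}(a)}m_c$, with $\hat m_a=0$ at the leaves. For $m\in\mathcal X$ and $s\in[0,1]$, define
$$\Psi(m,s)_a=\begin{cases}\operatorname{median}\{\hat m_a,\ s^2,\ m_{a^-}\},&a\in T,\\ \hat m_a,&a\notin T.\end{cases}\tag{10}$$
For $s=1$, the nodes of $T$ copy their parents, which pushes mass down the hidden path. For $s=0$, every node copies its largest child, so $\Psi(m,0)=\hat m$ does not depend on $\pi$. The next lemma shows that the cost of passing between these regimes does not depend on the size of the tree.

**Lemma 3.** For all $m,m'\in\mathcal X$ and $s,s'\in[0,1]$,
$$\|\Psi(m,s)-\Psi(m',s')\|^2\le\|m-m'\|^2+12(s-s')^2,\qquad\|m-\Psi(m,0)\|\le1.\quad\square$$

For $x\in\mathbb R^{2d}$, define the public quantities
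$$p(x)=\mathrm P_{U\mathcal X}(x),\qquad m(x)=\mathrm P_{\mathcal X}\big(U^\top p(x)-\tau\mathbf 1\big),\qquad s(x)=\big(1-\tfrac14\|x-p(x)\|\big)_+,$$
and let
$$E_\pi(x)=x-\tfrac1{1+\tau}\,U\Psi\big(m(x),s(x)\big).\tag{11}$$

**Lemma 4.** Let $\rho=K/(K+1)$. There is a mapping $E:\mathbb R^{2d}\to\mathbb R^{2d}$, equal to $E_\pi$ near $U\mathcal X$, with the following properties.

1. $E$ is monotone, $2$-Lipschitz, and bounded in norm by $18$.
2. The $i$-th block of $E$ depends on $\pi$ only through $\pi_i$.
3. The zero $x^*$ of $F=E+\frac1K\mathrm{Id}$ satisfies $\|x^*-w\|\le11K\sqrt{\tau L}$. □

This $F$ is the mapping of an unconstrained game among $2d$ scalar agents, with costs $J_j(x)=\int_0^{x_j}F_j(t,x_{-j})\,dt$. In both constructions, convexity in the own action follows from monotonicity.

### D. Lower bounds

Our two main results share the conclusion
$$\Pr\left[\ \|x^k-x^*\|>\frac R{700}\exp\Big(-\frac{2592\,k}{D\,\kappa(R)}\Big)\right]>\frac12.\tag{12}$$
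The numerical constants are not optimized.

**Theorem 1.** Let $\omega$ be non-Lipschitz, $\kappa(R)\ge36^2$, $k\in\mathbb N$, and let $D$ be the diameter of $\mathcal G$. There are $r,\gamma>0$, depending only on $\mu,\omega,R$ and $\lceil k/D\rceil$, with the following property. Let two agents at distance $D$ have dimension $d\ge\gamma\ln(Nb)$, and let the others be scalar. Then, for every $b$-bit algorithm, (12) holds on some game satisfying Standing Assumptions 1–3. □

**Theorem 2.** Let $\omega$ be any modulus, $\kappa(R)\ge36^2$, $k\in\mathbb N$ and $D\ge1$. There is $\gamma>0$, depending only on $\kappa(R)$ and $\lceil k/D\rceil$, with the following property. Let all agents be scalar, and let $\mathcal G$ contain two groups of $d\ge\gamma\ln(Nb)$ agents at distance $D$ from each other. Then, for every $b$-bit algorithm, (12) holds on some game with $\Omega=\mathbb R^N$ satisfying Standing Assumptions 1–3. This remains true if each agent knows the costs of its entire group. □

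**Remark 1.** The messages may have $e^{d/\gamma}/N$ bits. For a fixed Hölder exponent $\nu<1$ and $k=O(D\kappa(R))$, the proof gives $\gamma$ polynomial in $\kappa(R)$. As usual for dimension-free lower bounds, the hard game and its dimension depend on the horizon $k$. □

## V. Discussion on the convergence rate

Fix $\mu,\omega,R$ and a graph of diameter $D$. Say that accuracy $\varepsilon$ is *achievable in $k$ rounds* if, for every $r>0$ and all dimensions, some $b$-bit algorithm with $\ln b=o(n)$ ensures $\|x^k-x^*\|\le\varepsilon$ with probability at least $1/2$ on every game in the class.

**Corollary 1.**

1. There are $C>0$ and $q<1$ such that accuracy $Cq^k$ is achievable in $k$ rounds for all $k$ if and only if $\omega$ is Lipschitz.
2. Let $\omega(t)=Ht^\nu$ with $\nu\in[0,1)$. For all sufficiently small $\varepsilon$, the least number of rounds in which accuracy $\varepsilon$ is achievable is
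$$\Theta\Big(D\,\big(H/(\mu\varepsilon^{1-\nu})\big)^{2/(1+\nu)}\Big),$$
with constants depending only on $\nu$. □

*Proof.* If $\omega$ is Lipschitz, then $\kappa$ is bounded, and Proposition 1 gives a linear rate. Otherwise, apply Theorem 1 with a small radius $R'\le R$. Letting $k\to\infty$ gives $q\ge\exp(-2592/(D\kappa(R')))$, which tends to $1$ as $R'\downarrow0$.

For the second claim, apply Theorem 1 with $R'=2000\varepsilon$. Since $2000>700e$, accuracy $\varepsilon$ requires more than $D\kappa(2000\varepsilon)/2592$ rounds. By (5), this has the stated order. In Proposition 1, the terms $\kappa(2^j\varepsilon)$ form a geometric series, which dominates $\log_2(R/\varepsilon)$ for small $\varepsilon$. ∎

We now compare this with two settings in which proximal methods do better.

*Centralized PPA.* The iteration $x\mapsto\mathrm J_{\alpha(F+\mathrm N_\Omega)}(x)$ contracts by $1/(1+\alpha\mu)$, whatever the modulus. With $\alpha=4000/\mu$, one step from the origin, computed to accuracy $R/4000$, lands within $R/2000$ of $x^*$. By (12), this single step requires $\Omega(D\kappa(R))$ rounds in the worst case. A double-layer method therefore only moves the cost into its inner loop.

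*Monotone splitting.* Suppose that the two sides hold monotone summands of the operator, as they do when minimizing a sum of private convex functions. The following is the accelerated splitting of [11], [12].

**Proposition 2.** Let $\mathcal A_1,\mathcal A_2$ be maximally monotone, with $\mathcal A_2$ $\mu$-strongly monotone. Let $\lambda^*\in\mathcal A_2(x^*)\cap(-\mathcal A_1(x^*))$, with $\|x^*\|\le R$ and $\|\lambda^*\|\le H$. Start from $x^0=\lambda^0=0$ and $\alpha_0=1/\mu$, and iterate
$$\begin{aligned}y^j&=\mathrm J_{\alpha_j\mathcal A_1}(x^j-\alpha_j\lambda^j),&x^{j+1}&=\mathrm J_{\alpha_j\mathcal A_2}(y^j+\alpha_j\lambda^j),\\ \lambda^{j+1}&=\lambda^j+(y^j-x^{j+1})/\alpha_j,&\alpha_{j+1}&=\alpha_j/\sqrt{1+2\mu\alpha_j}.\end{aligned}$$
Then $\|x^j-x^*\|\le2(H+\mu R)/(\mu(j+2))$. □

Each iteration sends one vector in each direction. For $\nu=0$ and $\mu R\le H$, the round counts are as follows.

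| Data held by each side | Rounds to reach distance $\varepsilon$ |
|---|---|
| A monotone summand | $O\big(DH/(\mu\varepsilon)\big)$ |
| A block of a monotone game mapping | $\Theta\big(DH^2/(\mu\varepsilon)^2\big)$ |

In [3], the main analytical obstacle is that the game mapping loses monotonicity when its blocks are evaluated at different estimates. The table shows that this obstacle has a cost that no reformulation or preconditioning can remove. Some extra structure, such as that used in [5], [6], is necessary to do better than Algorithm 1.

## VI. Conclusion and outlook

Among classes of strongly monotone games defined by a modulus of continuity, only the Lipschitz ones admit distributed algorithms with a dimension-free linear rate. On every Hölder class, extragradient play is optimal in communication rounds, even against unlimited local computation.

Theorem 1 uses private action sets, and Theorem 2 uses many scalar agents. We do not know whether the same bound holds for just two unconstrained agents with a global modulus. The optimal rate for nonsmooth potential games is also left open.

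## Appendix

### 1) Proof of Proposition 1

Consider one stage. Write $\epsilon=2^j\varepsilon$, $\bar\kappa=\max\{1,\kappa(\epsilon)\}$, $\delta=\epsilon/\sqrt{\bar\kappa}$, $\theta=3\mu\bar\kappa$ and $\beta=\alpha\theta=1/224$. By (2)–(4), $F$ varies by at most $\theta(t+\delta)$ over a distance $t$. Rounding errors are at most $\alpha\mu\epsilon\le\min\{\delta/2,\beta\epsilon\}$.

The two projection inequalities give the usual extragradient estimate for the new iterate $x^+$:
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\|x-y\|^2+\alpha^2\|F(\tilde x)-F(\tilde y)\|^2-2\alpha\langle F(\tilde y),y-x^*\rangle.$$
The third term is at most
$$\beta^2(\|x-y\|+2\delta)^2\le\tfrac12\|x-y\|^2+24\beta\alpha\mu\epsilon^2.$$
For the last term, let $q=\|\tilde y-x^*\|$. Then
$$\langle F(\tilde y),y-x^*\rangle\ge\langle F(\tilde y)-F(x^*),y-x^*\rangle\ge\mu q^2-\beta\mu\epsilon(q+\delta)\ge\tfrac\mu4\|y-x^*\|^2-2\beta\mu\epsilon^2.$$
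Therefore
$$\begin{aligned}\|x^+-x^*\|^2&\le\|x-x^*\|^2-\tfrac12\|x-y\|^2-\tfrac{\alpha\mu}2\|y-x^*\|^2+\tfrac{\alpha\mu}8\epsilon^2\\&\le\big(1-\tfrac{\alpha\mu}4\big)\|x-x^*\|^2+\tfrac{\alpha\mu}8\epsilon^2.\end{aligned}$$
Since $4e^{-9/4}<1/2$, the stage reduces an error of at most $2\epsilon$ to at most $\epsilon$. It uses $O(\bar\kappa)$ iterations of $2D$ rounds each. The initial error is at most $R$. The same inequalities show that all points $x,y$ have norm $O(R)$, which gives the message length. ∎

### 2) Proof of Lemma 1

Fix the seed. Consider an agent at distance $q\ge1$ from $\mathcal I_2$. By induction on $t$, its message in round $t$ is determined by $\pi_1$ and the messages sent by $\mathcal I_2$ up to round $t-q$. The symmetric statement also holds.

Two parties holding $\pi_1$ and $\pi_2$ can therefore simulate $D$ rounds by one simultaneous exchange. Each sends all the messages of its group for those rounds, which is at most $B=N^3b$ bits. After $\ell-2$ exchanges, party 1 knows the outputs of $\mathcal I_1$. In exchange $\ell-1$, let it announce the position of its guess for $a_\ell$ among that node's siblings.

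Let $Z_j$ consist of the first $j$ exchanges and of $a_1,\dots,a_j$. For $j\le\ell-1$, its entropy is at most $Q=2\ell(B+\ln M)$ nats. Each item of $Z_j$ is a function of earlier items and of one party's input. Hence $\pi_1$ and $\pi_2$ remain independent given $Z_j$.

Let $\delta(a\mid Z)$ be the total variation distance between the conditional law of $\pi(a)$ given $Z$ and the uniform law. Set $\delta_j=\mathbb E\,\delta(a_j\mid Z_j)$, so that $\delta_0=0$.

Fix $j\le\ell-2$. One party knows $\pi(a_j)$, and the other knows the pointers of the children of $a_j$. Let $Y$ consist of $Z_j$ and the latter party's next message. By conditional independence:

- the law of $a_{j+1}$ given $Y$ equals its law given $Z_j$;
- the law of the latter party's input given $Z_{j+1}$ equals its law given $Y$.

Since $0\le\delta(\cdot\mid Y)\le1$, it follows that
$$\delta_{j+1}=\mathbb E\,\delta(a_{j+1}\mid Y)\le\delta_j+\mathbb E\,\frac1M\sum_{c\in\operatorname{ch}(a_j)}\delta(c\mid Y).$$
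By the Pinsker and Cauchy–Schwarz inequalities, the last term is at most $\big(\frac1{2M}\sum_cI(\pi(c);Y)\big)^{1/2}$. Here $I$ is mutual information, and the sum is over all non-leaf nodes. The pointers are independent, so this sum is at most $I(\pi;Y)\le Q$.

The announced position is a function of $Z_{\ell-1}$. It is therefore correct with probability at most
$$\frac1M+\delta_{\ell-1}\le\frac1M+\sqrt{\frac{\ell^3(B+\ln M)}M}\le\frac1M+\frac14<\frac12,$$
where we used $B+\ln M\le2\sqrt M$. ∎

### 3) Proof of Lemma 2

Define an affine map $A$ on $\mathbb R^V$ by
$$A(v)_a=\begin{cases}\sum_{c\in\operatorname{ch}(a)}v_c-v_{a^-},&a\in T\text{ not a leaf},\\ \rho v_a-v_{a^-},&a\in T\text{ a leaf},\\ 0,&a\notin T,\end{cases}$$
and let $S$ be its linear part. Split $m=m'+m''$ into its parts on and off $T$. With $g(x)=\frac12\sum_i(\|x_i\|-2\sqrt L)_+^2$, differentiating (9) gives
$$F(x)=UA(m)+\tfrac2Kx+36K(x-Um')+\Lambda_1Um''+\Lambda_2\nabla g(x).\tag{13}$$

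Let $v$ be supported on $T$. By (T2), $S$ acts on $v$ as a skew-symmetric tridiagonal matrix along the hidden path, plus $\rho$ times the restriction to the leaves. Hence
$$\langle Sv,v\rangle\ge0,\qquad\|Sv\|\le3\|v\|,\qquad\|Sv\|_1\le3\|v\|_1,\tag{14}$$
and $Sv$ has at most $L$ more nonzero entries than $v$.

If $\|x_1\|,\|x_2\|\le4\sqrt L$, then $m$ has at most $64L/\tau^2$ nonzero entries. Otherwise, sum $q=\lfloor64L/\tau^2\rfloor+1$ vectors $u_a$ with $\langle u_a,x\rangle>\tau$. Then (7) gives $q\tau<\sqrt{2q}\,\|x\|\le\sqrt{64qL}$, a contradiction.

*Monotonicity.* The mapping $F$ is Lipschitz, so it suffices to bound its Jacobian almost everywhere.

First let $\|x_1\|,\|x_2\|<4\sqrt L$. Denote by dots the derivatives in a direction $z$, and set $\xi=z-U\dot m'$. We have $\langle U\dot m',z\rangle=\|\dot m'\|^2$ and $\langle U\dot m'',z\rangle=\|\dot m''\|^2$. The vectors $\dot m'$ and $S\dot m'$ are sparse. Thus (7) and (14) give $\|\dot m'\|\le\sqrt2\|z\|$ and
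$$\begin{aligned}\langle\xi,z\rangle&=\|\xi\|^2+\|\dot m'\|^2-\|U\dot m'\|^2\ge\|\xi\|^2-2\tau\|z\|^2,\\ \langle US\dot m',z\rangle&=\langle US\dot m',U\dot m'\rangle+\langle US\dot m',\xi\rangle\ge-6\tau\|z\|^2-6\|z\|\|\xi\|.\end{aligned}$$
Let $\Gamma$ be the maximum over $\pi$ of the operator norm of $US$, and take $\Lambda_1=K\Gamma^2$. Since $g$ is convex,
$$\begin{aligned}\langle\dot F,z\rangle\ge{}&\big(\tfrac2K-78K\tau\big)\|z\|^2+\big(36K\|\xi\|^2-6\|z\|\|\xi\|\big)\\&+\big(\Lambda_1\|\dot m''\|^2-\Gamma\|\dot m''\|\|z\|\big).\end{aligned}$$
Each of the last two brackets is at least $-\|z\|^2/(4K)$, and $78K\tau\le1/(4K)$ by (6). So $\langle\dot F,z\rangle\ge\frac5{4K}\|z\|^2$.

The $i$-th diagonal block of the Jacobian depends only on $x_i$. It is therefore at least $\frac5{4K}I$ whenever $\|x_i\|<4\sqrt L$. When $\|x_i\|>4\sqrt L$, it is at least $(\Lambda_2/2-\Gamma')I$, where $\Gamma'$ is a Lipschitz constant of $F-\Lambda_2\nabla g$ valid for all $\pi$. The off-diagonal blocks have norm at most $\Gamma'$. By Young's inequality, the choice $\Lambda_2/2=\Gamma'+4K\Gamma'^2+1/K$ gives $\langle\dot F,z\rangle\ge\|z\|^2/K$ in all the remaining cases.

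*Variation.* Let $\|x-Uv\|\le\tau/2$ with $v\in\mathcal X_1+\mathcal X_2$. Then $\|v\|_1\le L$ and $\|x_i\|<2\sqrt L$, so $\nabla g(x)=0$. By (7), $|\langle u_a,x\rangle-v_a|\le\tau$, so $(v_a-2\tau)_+\le m_a\le v_a$. It follows that $m''=0$, $\|m-v\|_1\le L$ and $\|m-v\|^2\le2\tau L$. By (7) and (14),
$$\|x-Um\|\le3\sqrt{\tau L},\qquad\|US(m-v)\|\le5\sqrt{\tau L}.\tag{15}$$

The leaf terms $\rho v_a$ in $A(v)$ sum to at most $1$. By (T2), the only other contributions are $v_{a_{j+1}}-v_{a_{j-1}}$ for $1\le j\le L$, where $v_{a_{L+1}}:=0$. These are nonpositive, by the definition of $\mathcal X_i$, and their sum telescopes to at least $-2$. Hence $\|A(v)\|_1\le3$, and so $\|UA(m)\|\le8$.

For two such points, write $\Delta$ for differences. We have $\|\Delta m\|^2\le\langle U\Delta m,\Delta x\rangle$, and $\Delta m$ is sparse, so $\|\Delta m\|\le\sqrt2\|\Delta x\|$. Thus $UA(m)$ is $6$-Lipschitz and $x-Um$ is $3$-Lipschitz on this set. Together with their norm bounds and (13), this proves the second claim.

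*Equilibrium.* We have $\bar v\in\mathcal X_1+\mathcal X_2$, so $w\in\Omega$. The choice of $\rho$ gives $A(\bar v)+\frac2K\bar v=0$. By (13) and (15), $\|F(w)\|\le113K\sqrt{\tau L}$. Now apply (1). ∎

### 4) Proof of Lemma 3

Since $\hat m_a\le m_a$ and $\sum_{c\in\operatorname{ch}(a)}m_c^2\le\hat m_am_a$,
$$(m_a-\hat m_a)^2\le m_a^2-m_a\hat m_a\le m_a^2-\sum_{c\in\operatorname{ch}(a)}m_c^2.$$
The sum over $V$ telescopes to $\sum_{c\in\operatorname{ch}(o)}m_c^2\le1$. This proves the second inequality.

For the first, classify the nodes $a\in V$ into three types.

- **Type 1:** $a\notin T$, or $s^2\le\hat m_a$. Then $a$ copies a largest child, or takes the value $0$ if it is a leaf.
- **Type 2:** $a\in T$ and $m_{a^-}<s^2$. Then $a$ copies its parent.
- **Type 3:** $a\in T$ and $\hat m_a<s^2\le m_{a^-}$. Then $\Psi_a=s^2$.

*No node is copied twice.* A node $c$ can be copied only by $c^-$ and by $\pi(c)$. If $\pi(c)$ copies it, then $m_c<s^2$ and $\pi(c)\in T$. By (T1), $c^-$ is then either the root, which copies nothing, or a node of $T$. In the latter case, $c^-$ could copy $c$ only if $m_c=\hat m_{c^-}\ge s^2$, which is false.

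*At most $3/s^2$ nodes have type 3.* There are none if $s=0$, so let $s>0$. The set $\mathcal L=\{c\in V\cup\{o\}:m_c\ge s^2\}$ is a rooted subtree. Its terminal nodes carry total flow at most $1$, so there are at most $1/s^2$ of them.

A node of type 3 has its parent in $\mathcal L$ and no child in $\mathcal L$. So either it is a terminal node of $\mathcal L$, or it lies outside $\mathcal L$ and hangs off the path from $o$ to some terminal node.

At most one node of $T_i$ hangs off any given path. Indeed, if $a\in T_i$ does, the path either ends at $a^-$ or continues through a child other than $\pi(a^-)$. No descendant of that child belongs to $T_i$. Each terminal node therefore accounts for at most three nodes of type 3.

Now move along the segment from $(m,s)$ to $(m',s')$. All the comparisons above are between polynomials in the segment parameter. The segment thus splits into finitely many intervals, in the interior of which the types and a choice of largest children are constant. On each of them,
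$$\|\dot\Psi\|^2\le\|\dot m\|^2+\frac3{s^2}(2s\dot s)^2=\|\dot m\|^2+12\dot s^2,$$
where the second term is absent if $s=0$. Since $\Psi$ is continuous, integration finishes the proof. ∎

### 5) Proof of Lemma 4

*Decoding.* Write $p=p(x)=Uv$ with $v\in\mathcal X$, and let $y=U^\top p-\tau\mathbf 1$ and $m=\mathrm P_{\mathcal X}(y)$. Flows have $\ell_1$ norm at most $L$, so (7) gives $\tau/2\le v_a-y_a\le2\tau$.

The set $\{a:v_a\ge\tau/2\}$ has at most $2L/\tau$ elements, is closed under taking ancestors in $V$, and $y$ is negative outside it. Zeroing the entries of a flow outside this set gives another flow that is no farther from $y$. Hence $m$ is supported on this set. By (T1), $\Psi(m,s)$ has at most $4L/\tau+1$ nonzero entries. These vectors, and all their differences used below, are therefore sparse.

The projection inequality and (7) give
$$\|v-m\|^2\le\langle v-y,v-m\rangle\le2\tau L,\qquad\|p-Um\|^2\le3\tau L.\tag{16}$$
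For two points, firm nonexpansiveness of $\mathrm P_{\mathcal X}$ gives $\|\Delta m\|^2\le\langle U\Delta m,\Delta p\rangle$. Hence $\|\Delta m\|^2\le(1+\tau)\|\Delta p\|^2$.

*Monotonicity.* By Lemma 3, (7), and firm nonexpansiveness of $p$,
$$\|U\Delta\Psi\|^2\le(1+\tau)\Big((1+\tau)\|\Delta p\|^2+\tfrac{12}{16}\|\Delta x-\Delta p\|^2\Big)\le(1+\tau)^2\|\Delta x\|^2.$$
So $\mathrm{Id}-E_\pi$ is nonexpansive. Equivalently, $\langle\Delta E_\pi,\Delta x\rangle\ge\frac12\|\Delta E_\pi\|^2$. The same holds for the mapping $E_0$ obtained by replacing $s(x)$ with $0$ in (11). This mapping does not depend on $\pi$, and it equals $E_\pi$ wherever $\|x-p\|\ge4$.

*Boundedness.* Lemma 3 gives $\|m-\Psi(m,s)\|\le1+\sqrt{12}$. Thus $\|U(m-\Psi)\|<7$ and $\|U\Psi\|\le\sqrt{2L}+7$. Write
$$E_\pi(x)=(x-p)+(p-Um)+U(m-\Psi)+\tfrac\tau{1+\tau}U\Psi.$$
By (6) and (16), $\|E_\pi(x)\|<18$ when $\|x-p\|\le5$. The same bound holds for $E_0$.

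*Extension.* Let $\mathbb B$ be the closed ball of radius $18$ centered at $0$. The operator $E_0^{-1}$ is maximally monotone and $\frac12$-strongly monotone, and its domain meets the interior of $\mathbb B$. By Rockafellar's sum theorem, $E_0^{-1}+\mathrm N_{\mathbb B}$ is maximally monotone [20, Cor. 25.5]. Being also strongly monotone, it is surjective [20, Prop. 22.11]. Hence
$$\bar E=(E_0^{-1}+\mathrm N_{\mathbb B})^{-1}$$
is everywhere defined, single-valued, monotone and $2$-Lipschitz, with values in $\mathbb B$. It equals $E_0$ wherever $E_0(x)\in\mathbb B$, and it does not depend on $\pi$.

Set $E=E_\pi$ where $\|x-p(x)\|<5$, and $E=\bar E$ where $\|x-p(x)\|>4$. These open sets cover $\mathbb R^{2d}$, and the two definitions agree on their intersection. Subdividing any segment shows that $E$ is monotone and $2$-Lipschitz. The second claim follows from (10) and (11).

*Equilibrium.* We have $\bar v\in\mathcal X$, $s(w)=1$ and $\Psi(\bar v,1)=(1+\frac1K)\bar v$. With $m=m(w)$,
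$$F(w)=U\big(\Psi(\bar v,1)-\Psi(m,1)\big)+\tfrac\tau{1+\tau}U\Psi(m,1).$$
By Lemma 3 and (16), $\|F(w)\|\le2\sqrt{\tau L}+\tau(\sqrt{2L}+7)\le11\sqrt{\tau L}$. Now apply (1). ∎

### 6) Proof of Theorems 1 and 2

Set
$$K=\lfloor\kappa(R)/36^2\rfloor,\quad\ell=\lceil k/D\rceil+2,\quad L=\ell+K,\quad h=\frac R{2\sqrt K},\quad\sigma=\frac{\sqrt K}6e^{-L/K}.$$
Choose $\tau$ satisfying (6) and $113K^2\sqrt{\tau L}\le\sigma$. For Theorem 1, also require
$$\omega(h')/h'\ge216\mu K^2,\qquad h'=2h\sqrt{\tau L}.\tag{17}$$
This holds for small $\tau$ because $\omega$ is not Lipschitz. Take $M$ as in Lemma 1. Since $|V|\le2M^L$, the condition on $d$ in (6) follows from $d\ge\gamma\ln(Nb)$, with $\gamma=O(L^3\tau^{-6}\ln L)$.

Use the game of Lemma 2 for Theorem 1, and that of Lemma 4 for Theorem 2. In both cases $\rho\ge e^{-1/K}$ and $\sum_{j\ge1}\rho^{2j}\le K/2$. Hence $\|w\|\le\sqrt K$, $\|x^*-w\|\le\sigma$ and $\|x^*\|\le2\sqrt K$.

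*Scaling.* Replace each cost $J_i(x)$ by $\mu Kh^2J_i(x/h)$, and $\Omega$ by $h\Omega$. The new game mapping is $\mu KhF(x/h)$. It is $\mu$-strongly monotone, and its equilibrium has norm at most $R$. Assign its two blocks to the two agents, or groups, at distance $D$. Give every other agent the cost $\frac\mu2x_i^2$ on $\mathbb R$.

The linear part of the resulting mapping has norm at most $2\mu$. Since $h\ge R/\sqrt{\kappa(R)}$, (4) gives $\omega(h)\ge36\mu R\sqrt K$. By (2), a variation of at most $36\min\{t,1\}$ before scaling becomes at most
$$18\mu R\sqrt K\min\{t/h,1\}\le\omega(t)/2.$$
This proves (3) on all of $\mathbb R^N$ for Theorem 2. For Theorem 1, the additional term in Lemma 2 becomes $108\mu K^2\min\{t,h'\}$. It is at most $\omega(t)/2$ by (2) and (17), so (3) holds with $r=h\tau/2$.

*Recovering the path.* Return to the unscaled variables. Each root-to-leaf path defines a vector as in (8); call its first block the *codeword* of that path.

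Two paths with different nodes at depth $\ell$ differ at all depths $\ell,\dots,L$. At least $K/2$ of these depths are odd. By (7), the distance between the two codewords is at least
$$\sqrt{(1-\tau)K}\,e^{-L/K}>4\sigma.$$
If $\|x^k-x^*\|\le\sigma$, then $\|x^k-w\|\le2\sigma$. In that case, any codeword nearest to the first block of $x^k$ belongs to a path through $a_\ell$.

By Lemma 1, this event has probability less than $1/2$ for a uniform $\pi$. So for some $\pi$, with probability greater than $1/2$, the scaled error exceeds
$$h\sigma=\frac R{12}e^{-L/K}\ge\frac R{12e^4}e^{-k/(DK)}.$$
Since $12e^4<700$ and $K\ge\kappa(R)/2592$, this is (12). Lemma 1 allows every member of $\mathcal I_i$ to know all of $\pi_i$, which gives the last sentence of Theorem 2.

Finally, for $\omega(t)=Ht^\nu$, condition (17) follows from $(2\sqrt{\tau L})^{1-\nu}\le1/(216K)$. When $L=O(K)$, we can therefore take $1/\tau$ and $\gamma$ polynomial in $K$, as claimed in Remark 1. ∎

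### 7) Proof of Proposition 2

Translating the variables and the operators, we may assume $x^*=\lambda^*=0$. Let $z=y^j+\alpha_j\lambda^j=x^{j+1}+\alpha_j\lambda^{j+1}$. Monotonicity of $\mathcal A_1$ gives $\langle x^j-z,z-\alpha_j\lambda^j\rangle\ge0$, which is the same as
$$\|z\|^2+\|z-x^j-\alpha_j\lambda^j\|^2\le\|x^j\|^2+\alpha_j^2\|\lambda^j\|^2.$$
Since $\lambda^{j+1}\in\mathcal A_2(x^{j+1})$, we also have
$$\|z\|^2\ge(1+2\mu\alpha_j)\|x^{j+1}\|^2+\alpha_j^2\|\lambda^{j+1}\|^2.$$
Hence $\alpha_j^{-2}\|x^j\|^2+\|\lambda^j\|^2$ is nonincreasing, and its initial value is at most $\mu^2R^2+H^2$. The step-size rule gives $1/\alpha_{j+1}\ge1/\alpha_j+\mu/2$, so $\alpha_j\le2/(\mu(j+2))$. The claim follows. ∎
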